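# Exact second order cone chance constraints beyond radial distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data have a radial distribution, a linear chance constraint is equivalent to one second order cone (SOC) constraint at every risk level below one half. We ask which distributions on $\mathbb R^n$, $n\ge2$, have this property for all decisions and thresholds, with nondegenerate uncertainty ellipsoids. The class is much larger than the radial one. It contains every density $\beta(y)^{-(n+1)/2}g(\|y\|^2/\beta(y))$ on $\{\beta>0\}$, where $\beta$ is a concave quadratic with $\beta(0)=1$ and $g$ is arbitrary. It also contains the skewed generalized hyperbolic distributions of index zero. In both cases the constraint is explicit.

We give a necessary and sufficient condition for a family of ellipsoids to arise in this way. Every smooth, strictly nested family growing from a point satisfies it, for a suitable assignment of risk levels. Among densities that are positive exactly on an open convex set, those displayed above are, up to affine maps, the only ones that keep their ellipsoids under truncation.

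Finally, we prove an approximate converse to the radial theorem. Under a growth bound on the quantiles, the ellipsoids at two risk levels have nearly the same shape outside a number of directions that does not depend on $n$. For centrally symmetric distributions the bound is explicit, and asymptotically sharp on a logarithmic scale.

## 1 Introduction

This paper concerns linear programs containing a chance constraint

$$\mathrm{Prob}\{d^Tx\le t\}\ge 1-\epsilon, \tag{1.1}$$

where $x\in\mathbb R^n$ is the decision, $d\in\mathbb R^n$ is random, $t$ is a threshold and $\epsilon\in(0,1/2)$ is the risk level. A random constant term is covered by fixing one entry of $x$ to one.

Two questions about (1.1) are classical. The first is whether it is convex. This holds for symmetric log-concave data [10, 12] and for certain symmetric heavy-tailed data [2]. For skewed models, recent work establishes convexity at sufficiently small risk levels; see [16] for separable constraints.

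The second question is whether (1.1) can be written in a form that a solver accepts. For Gaussian data it is an SOC constraint [14]. Calafiore and El Ghaoui [4, Theorem 2.1] showed that the same is true of every radial distribution, whatever its radial profile; see also [8]. The chance constraint then coincides with a robust constraint over an ellipsoid, and the risk level only sets the size of that ellipsoid.

It is natural to suspect that this property characterizes radial distributions. Converse results point that way when the variance is finite and all projections of $d$ have the same law up to location and scale [6, 7]. An SOC formulation needs less than this, because the center and the shape of the ellipsoid may change with $\epsilon$. To our knowledge, the distributions that allow such a formulation have not been determined. They are our subject.

First, we extend the theorem of [4] to a class that we call *pencil distributions* (Theorem 2.1). They retain an arbitrary profile function, and they allow both skewness and a shape that depends on the risk level. A consequence is an exact SOC formulation for generalized hyperbolic data of index zero.

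Next, we turn to the whole class. Theorem 3.1 gives a necessary and sufficient condition on the ellipsoids and recovers the distribution from them. Under central symmetry, the condition reduces to a one-dimensional test on each ray (Theorem 3.2). Theorem 3.3 shows that every smooth, strictly nested family growing from a point occurs, if we are free to assign the risk levels. Theorem 3.4 identifies pencil distributions, among densities positive exactly on an open convex set, as those that keep their ellipsoids under truncation.

Lastly, we show how much of the suspected converse survives. Once two risk levels and a bound on the growth of the quantiles are fixed, the shape can change appreciably in only a bounded number of directions, whatever the dimension (Theorem 4.1). Theorem 4.2 makes this quantitative for centrally symmetric data. Two applications to portfolio models close the paper.

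### 1.1 Setup and Notation

Throughout, $n\ge2$ and $k=(n-1)/2$. Constraint (1.1) is equivalent to $q_\epsilon(x)\le t$, where

$$q_\epsilon(x)=\min\{t:\ \mathrm{Prob}\{d^Tx\le t\}\ge1-\epsilon\}.$$

**Definition 1.1.** The distribution of $d$ is *SOC-exact* if for every $\epsilon\in(0,1/2)$ there are $c_\epsilon\in\mathbb R^n$ and $S_\epsilon\succ0$ such that, for all $x$,

$$q_\epsilon(x)=c_\epsilon^Tx+\sigma_\epsilon(x),\qquad \sigma_\epsilon(x)=\sqrt{x^TS_\epsilon x}.\qquad\triangleleft$$

In that case $q_\epsilon$ is the support function of the *uncertainty ellipsoid*

$$E_\epsilon=\{c_\epsilon+S_\epsilon^{1/2}z:\ \|z\|\le1\},$$

which has center $c_\epsilon$ and shape matrix $S_\epsilon$. We write $V_\epsilon=\sqrt{\det S_\epsilon}$. In statistics and convex geometry, the sets $E_\epsilon$ are called halfspace depth regions or floating bodies [13].

Quantile functions are monotone and left-continuous, so $\epsilon\mapsto E_\epsilon$ is nonincreasing and right-continuous. Any family of nondegenerate ellipsoids with these two properties will be called a *nested family*. Surjective affine maps preserve SOC-exactness.

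## 2 Chance Constraints Under Pencil Distributions

**Definition 2.1.** Let $b\in\mathbb R^n$, $B\succeq0$ and

$$\beta(y)=1+2b^Ty-y^TBy .$$

A random vector $d$ has a *pencil distribution* with defining function $g\ge0$ if $d=\hat d+Q\omega$, where $Q$ is nonsingular and $\omega$ has probability density

$$p(y)=\beta(y)^{-(n+1)/2}\,g\!\left(\frac{\|y\|^2}{\beta(y)}\right)\quad\text{on }\{\beta>0\}, \tag{2.1}$$

and zero elsewhere. ◁

The radial distributions of [4] correspond to $\beta\equiv1$. For $\lambda\ge0$, put

$$P_\lambda=I+\lambda B,\qquad m_\lambda=\lambda P_\lambda^{-1}b,\qquad s_\lambda=\lambda+\lambda^2b^TP_\lambda^{-1}b .$$

Completing the square gives

$$\|y\|^2-\lambda\beta(y)=(y-m_\lambda)^TP_\lambda(y-m_\lambda)-s_\lambda. \tag{2.2}$$

The sets $F_\lambda=\{y:\|y\|^2\le\lambda\beta(y)\}$, $\lambda>0$, are therefore ellipsoids from a pencil of quadrics. They grow from the origin and exhaust $\{\beta>0\}$. Their support functions are

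$$h_\lambda(x)=m_\lambda^Tx+\sqrt{s_\lambda\,x^TP_\lambda^{-1}x}.$$

Define also

$$G(\lambda)=\int_{\mathbb R^{n-1}}g(\lambda+\|z\|^2)\,dz,\qquad R(\lambda)=\frac12\int_\lambda^\infty\frac{G(l)\,dl}{\sqrt{s_l\det P_l}}. \tag{2.3}$$

**Theorem 2.1.** *Under (2.1), for all $x\ne0$ and $\lambda\ge0$,*

$$\mathrm{Prob}\{\omega^Tx>h_\lambda(x)\}=R(\lambda). \tag{2.4}$$

*Every pencil distribution is SOC-exact. For $\epsilon\in(0,1/2)$, constraint (1.1) is equivalent to*

$$(\hat d+Qm_\lambda)^Tx+\sqrt{s_\lambda}\;\|P_\lambda^{-1/2}Q^Tx\|\le t, \tag{2.5}$$

*where $\lambda=\lambda_\epsilon$ is the unique solution of $R(\lambda)=\epsilon$.* ◁

**Proof.** Fix a unit vector $x$ and $\lambda>0$, and drop the subscript on $P,m,s$. Put $\chi=x^TP^{-1}x$. The hyperplane $\{y:x^Ty=h_\lambda(x)\}$ touches $F_\lambda$ at

$$z=m+\sqrt{s/\chi}\,P^{-1}x.$$

The origin is interior to $F_\lambda$, so $\beta_0=\beta(z)=\|z\|^2/\lambda$ is positive.

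For $v\perp x$, identity (2.2) gives $\|z+v\|^2-\lambda\beta(z+v)=v^TPv$. Hence the density of $\omega^Tx$ at $h_\lambda(x)$ is

$$f=\int_{v\perp x,\ \beta(z+v)>0}\beta(z+v)^{-(n+1)/2}\,g\!\left(\lambda+\frac{v^TPv}{\beta(z+v)}\right)dv .$$

We claim that this integral is unchanged when $\beta(z+v)$ is replaced by the constant $\beta_0$.

Use polar coordinates in $x^\perp$, and integrate over a whole line $v=r\theta$, $r\in\mathbb R$, with weight $|r|^{n-2}$. On this line $\beta=\beta_0+\beta_1r-\beta_2r^2$ with $\beta_2\ge0$. Put $a=\theta^TP\theta$ and substitute

$$w=1/r,\qquad \eta=\beta/r^2=\beta_0w^2+\beta_1w-\beta_2 .$$

The line integral becomes

$$\int_{\eta(w)>0}|w|\,\eta^{-(n+1)/2}g(\lambda+a/\eta)\,dw .$$

Each $\eta>0$ has two preimages $w_-<0<w_+$. At both of them $|d\eta/dw|=\beta_0(w_+-w_-)$, while $|w_+|+|w_-|=w_+-w_-$. The line integral therefore equals

$$\frac1{\beta_0}\int_0^\infty\eta^{-(n+1)/2}g(\lambda+a/\eta)\,d\eta .$$

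This does not involve $\beta_1$ or $\beta_2$, which proves the claim.

The restriction of the form $P$ to $x^\perp$ has determinant $\chi\det P$. Consequently

$$f=\frac{G(\lambda)}{\beta_0\sqrt{\chi\det P}} .$$

Now differentiate the relation $\|z\|^2-\lambda\beta(z)=0$ in $\lambda$. The gradient of (2.2) at $z$ is $2\sqrt{s/\chi}\,x$, so

$$\frac{\partial h_\lambda(x)}{\partial\lambda}=\frac{\beta_0\sqrt\chi}{2\sqrt s}>0,\qquad f\,\frac{\partial h_\lambda(x)}{\partial\lambda}=\frac{G(\lambda)}{2\sqrt{s\det P}} .$$

As $\lambda$ runs over $(0,\infty)$, $h_\lambda(x)$ increases from $0$ to $\sup\{x^Ty:\beta(y)>0\}$. Integration gives (2.4).

Applying (2.4) to $x$ and $-x$ shows that $R(0)=1/2$. The function $G$ is positive below the essential supremum of $\{g>0\}$ and zero above it. Thus $R$ is continuous, tends to zero, and is strictly decreasing while positive. This gives the uniqueness of $\lambda_\epsilon$ and formula (2.5). □

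**Remark 2.1.** By the coarea formula, the conditional law $\nu_\lambda$ of $\omega$ on $\partial F_\lambda$ has surface density proportional to

$$\beta(y)^{-(n-1)/2}\big/\|P_\lambda(y-m_\lambda)\|.$$

Thus $\nu_\lambda$ is the affine image of the uniform measure on a sphere, reweighted by $\|y\|^{-(n-1)}$. Let $g$ concentrate at $\lambda_0$. For each $\lambda\in[0,\lambda_0)$, we find that $\nu_{\lambda_0}\{y:x^Ty>h_\lambda(x)\}$ does not depend on $x\neq0$.

For $n=2$, this is the invariant measure in the classical proof of Poncelet's closure theorem due to Jacobi and Bertrand; see [9]. Theorem 2.1 may be read as a version of that invariance in every dimension. ★

### 2.1 Gaussian defining function

If $g(\lambda)\propto e^{-\lambda/2}$, then $G(\lambda)\propto e^{-\lambda/2}$ in every dimension. For example, let $b=0$ and let $B$ be an orthogonal projector of rank $m<n$. Then $F_\lambda$ has $m$ semi-axes of length $\sqrt{\lambda/(1+\lambda)}$ and $n-m$ of length $\sqrt\lambda$, and

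$$R(\lambda)\propto\int_\lambda^\infty l^{-1/2}e^{-l/2}(1+l)^{-m/2}\,dl. \tag{2.6}$$

The distribution is centrally symmetric, but no two of its uncertainty ellipsoids are homothetic.

### 2.2 Generalized hyperbolic distributions of index zero

These are the laws of

$$d=\hat d+W\gamma+\sqrt W\,\Sigma^{1/2}Z. \tag{2.7}$$

Here $\Sigma\succ0$, $\gamma\in\mathbb R^n$ is the skewness vector, and $Z$ is standard Gaussian. The variable $W>0$ is independent of $Z$, with density proportional to $w^{-1}e^{-\zeta(w+1/w)/2}$ for some $\zeta>0$.

**Corollary 2.1.** *Under (2.7), for every $\epsilon\in(0,1/2)$,*

$$q_\epsilon(x)=(\hat d+\gamma\cosh u_\epsilon)^Tx+\sinh u_\epsilon\,\sqrt{x^T(\zeta\Sigma+\gamma\gamma^T)x},$$

*where $u_\epsilon$ is the $(1-\epsilon)$-quantile of the density proportional to $e^{-\zeta\cosh u}$ on $\mathbb R$.* ◁

**Proof.** Put $\alpha=1/(2\sqrt\zeta)$. Take the pencil density in the variables $(y_0,y')\in\mathbb R^{n+1}$ with $\beta=1+2\alpha y_0$ and $g\propto e^{-\lambda/2}$.

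Given $W=1+2\alpha\omega_0$, the vector $\omega'$ is centered Gaussian with covariance $WI$. Integrating it out shows that $W$ has the stated density. Thus (2.7) is the law of $\hat d+\gamma+2\alpha\omega_0\gamma+\Sigma^{1/2}\omega'$.

Here $P_\lambda=I$, $m_\lambda=(\alpha\lambda,0)$ and $s_\lambda=\lambda+\alpha^2\lambda^2$. Substitute $\cosh u=1+2\alpha^2\lambda$. Then $\sqrt{s_\lambda}=\sinh u/(2\alpha)$, and the measure in (2.3) is proportional to $e^{-\zeta\cosh u}du$. Theorem 2.1 gives the formula. □

In one dimension, the substitution is Barndorff-Nielsen's description of this law as a distribution on a hyperbola [1]. The corollary can also be derived from that description.

### 2.3 Unknown defining function

The ellipsoids $F_\lambda$ do not depend on $g$. This extends the uniformity principle for ellipsoids in [4, Proposition 3.1].

**Proposition 2.1.** *Fix $\hat d,Q,b,B$ and $\bar\lambda>0$. Constraint (1.1) holds for all pencil distributions whose defining function is nonincreasing and vanishes beyond $\bar\lambda$ if and only if (2.5) holds for the defining function that is constant on $[0,\bar\lambda]$ and zero beyond.* ◁

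**Proof.** Such a $g$ is a mixture of indicators of intervals $[0,l]$ with $l\le\bar\lambda$. Hence $G$ is a mixture of the functions $(l-\lambda)_+^k$, and $G(\lambda)/(\bar\lambda-\lambda)^k$ is nonincreasing. The probability density $-2R'$ therefore has a nonincreasing likelihood ratio with respect to its counterpart for constant $g$. So the constant function maximizes $R(\lambda)$ for every $\lambda$, and hence maximizes $\lambda_\epsilon$. □

## 3 Characterization of SOC-Exact Distributions

We say that a nested family is *realizable* if it is the family of uncertainty ellipsoids of some SOC-exact distribution, with the given risk levels.

Let

$$I^\alpha F(v)=\frac1{\Gamma(\alpha)}\int_0^v(v-a)^{\alpha-1}F(a)\,da$$

be the fractional integral, and let $D^\alpha$ be its inverse. For integer $\alpha$, $D^\alpha$ is the ordinary derivative. Slicing a ball perpendicularly to $x$ gives

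$$\int_{\|z\|^2\le v}e^{iz^Tx}dz=\pi^k\,I^{k+1}\big[a^{-1/2}\cos(\sqrt a\,\|x\|)\big](v). \tag{3.1}$$

### 3.1 A necessary and sufficient condition

For a nested family, define

$$\varphi(x)=2\int_0^{1/2}e^{ic_\epsilon^Tx}\cos\sigma_\epsilon(x)\,d\epsilon, \tag{3.2}$$

$$N(y,v)=\int_0^{1/2}\mathbf 1\{(y-c_\epsilon)^TS_\epsilon^{-1}(y-c_\epsilon)\le v\}\,\frac{d\epsilon}{V_\epsilon}.$$

**Theorem 3.1.** *For a nested family, the following are equivalent:*

(a) *The family is realizable.*

(b) *The function $\varphi$ is positive definite.*

(c) *For every nonnegative $f\in C_c^\infty(\mathbb R^n)$,*

$$2\pi^{-k}\,D_v^{k+1}\!\int N(y,v)f(y)\,dy\,\Big|_{v=1}\ \ge0. \tag{3.3}$$

*The realizing distribution is unique. Its characteristic function is $\varphi$, and $\mathbb E f(d)$ equals the left side of (3.3).* ◁

**Proof.** Fix $x$ and define a function on $(0,1)$ by

$$T(p)=\begin{cases}c_p^Tx-\sigma_p(x),&p<1/2,\\ c_{1-p}^Tx+\sigma_{1-p}(x),&p>1/2.\end{cases}$$

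It is nondecreasing, and left-continuous on $(1/2,1)$. The image of Lebesgue measure under $T$ has characteristic function $r\mapsto\varphi(rx)$.

If $d$ realizes the family, then $T$ agrees almost everywhere with the quantile function of $d^Tx$, because the lower quantiles are given by $-q_p(-x)$ outside a countable set. So $d$ has characteristic function $\varphi$.

Conversely, $\varphi$ is continuous and $\varphi(0)=1$. Under (b), Bochner's theorem supplies a vector $d$ with characteristic function $\varphi$. The quantile function of $d^Tx$ then equals $T$ on $(1/2,1)$, which is (a).

For (c), write $f(y)=\int e^{iy^Tx}\psi(x)\,dx$. By (3.1) and Fubini's theorem, $\int N(y,v)f(y)\,dy=\pi^kI^{k+1}F(v)$, where

$$F(a)=a^{-1/2}\int\psi(x)\int_0^{1/2}e^{ic_\epsilon^Tx}\cos(\sqrt a\,\sigma_\epsilon(x))\,d\epsilon\,dx .$$

This function is continuous for $a>0$, so the left side of (3.3) is $2F(1)=\int\psi\varphi$. Thus (c) says that the inverse Fourier transform of $\varphi$ is a nonnegative distribution. For bounded continuous $\varphi$, this is equivalent to (b). □

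**Remark 3.1.** The function $\cos\|x\|$ is the Fourier transform of a wave kernel, whose projections on all unit vectors are concentrated at $\pm1$. The special role of ellipsoids for distributions of this kind was studied by Boman [3]. Formula (3.2) superposes one such kernel for each risk level. No consistency condition between directions arises: the only requirement is that the superposition be nonnegative. ★

### 3.2 Special case of symmetric distributions

When the ellipsoids are concentric, the test becomes a multiple monotonicity condition of the kind studied by Williamson [15].

**Theorem 3.2.** *A nested family with $c_\epsilon\equiv0$ is realizable if and only if, for almost every unit vector $\theta$, there is a nonnegative measure $\kappa_\theta$ on $[0,\infty)$ such that*

$$N(\theta,v)=\int(v-a)_+^k\,\kappa_\theta(da)\qquad\text{for all }v>0. \tag{3.4}$$

◁

**Proof.** Since $\varphi$ is real, a realizing vector must be symmetric. Let $d$ be symmetric and let $\xi$ be an independent standard Gaussian scalar. Let $Y$ be conditionally Gaussian with mean zero and covariance $S_U$, where $U$ is uniform on $(0,1/2)$. Then

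$$\mathbb E\,e^{ir|\xi|d^Tx}=\mathbb E\,e^{-r^2(d^Tx)^2/2},\qquad \mathbb E\,e^{irY^Tx}=\mathbb E\,e^{-r^2\sigma_U(x)^2/2}.$$

By uniqueness of Laplace transforms and Theorem 3.1, $d$ realizes the family exactly when $|\xi|d$ has the law of $Y$.

Pass to polar coordinates $y=r\theta$ and put $u=r^2/2$. With respect to $dr\,d\theta$, the density of $Y$ is a constant multiple of

$$u^k\int e^{-uv}\,N(\theta,dv). \tag{3.5}$$

The vector $|\xi|d$ has the direction of $d$. Given $\|d\|^{-2}=a$, its length has density $\sqrt{2a/\pi}\,e^{-ua}$. A suitable $d$ therefore exists exactly when, for almost every $\theta$, (3.5) is the Laplace transform of a nonnegative measure on $(0,\infty)$. By Laplace inversion, these measures are measurable and even in $\theta$. An atom at $a=0$ is excluded automatically, because (3.5) is integrable in $r$ for almost every $\theta$.

The Laplace–Stieltjes transform of $v\mapsto(v-a)_+^k$ is $\Gamma(k+1)u^{-k}e^{-ua}$. The condition is thus (3.4). □

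For $n=3$, condition (3.4) says simply that $N(\theta,\cdot)$ is convex.

### 3.3 Arbitrary smooth families of ellipsoids

The next result shows that, for smooth and strictly nested families, Theorem 3.1 restricts only the assignment of risk levels.

**Theorem 3.3.** *Let $c(\tau)\in\mathbb R^n$ and $H(\tau)\succ0$ be $C^\infty$ on $[0,1]$. Let $\mathcal E_\tau$ be the ellipsoid with center $c(\tau)$ and shape matrix $\tau H(\tau)$. Assume that its support function has a positive $\tau$-derivative at every $x\ne0$ and $\tau\in(0,1]$.*

*Then there is an SOC-exact distribution with a $C^\infty$ density, positive exactly in the interior of $\mathcal E_1$, such that $E_\epsilon=\mathcal E_{\tau(\epsilon)}$ for a decreasing homeomorphism $\tau:(0,1/2)\to(0,1)$.* ◁

**Proof.** Put

$$\Psi(\tau,y)=\tau-(y-c(\tau))^TH(\tau)^{-1}(y-c(\tau)).$$

Then $\partial_\tau\Psi>0$ on $\{\Psi=0\}$. For $\tau>0$ this is the hypothesis, since the derivative of the support function at a unit vector is $\partial_\tau\Psi/\|\nabla_y\Psi\|$ at the contact point. For $\tau=0$ the only zero is $y=c(0)$, where $\partial_\tau\Psi=1$. By compactness, $\partial_\tau\Psi>0$ on $\{0\le\Psi\le u_0\}$ for some $u_0\in(0,1)$.

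*Odd $n$.* Here $k$ is an integer. For $u\in[0,u_0]$, the set $\{\tau:\Psi(\tau,y)\ge u\}$ is empty or is an interval $[\tau_*(y,u),1]$. By the implicit function theorem and compactness, $\tau_*$ is smooth with bounded derivatives, and $\partial_u\tau_*$ is bounded below by a positive constant.

Let $\Lambda(\tau)=\exp(-L/(1-\tau))$ for $\tau<1$, and $\Lambda=0$ otherwise. The function

$$A(y,u)=-\int_0^1\mathbf 1\{\Psi(\tau,y)\ge u\}\,\Lambda'(\tau)\,d\tau$$

equals $\Lambda(\tau_*(y,u))$ where $\tau_*$ is defined, and zero elsewhere. It is smooth and has compact support in $y$. Set

$$p(y)=(-\partial_u)^{k+1}A(y,0).$$

For each fixed $j$, uniformly on $[0,1)$ as $L\to\infty$,

$$(-1)^j\Lambda^{(j)}(\tau)=\Big(\frac{L}{(1-\tau)^2}\Big)^j\Lambda(\tau)\,\big(1+O(1/L)\big).$$

So for large $L$, the term $(-1)^{k+1}\Lambda^{(k+1)}(\tau_*)(\partial_u\tau_*)^{k+1}$ dominates the other terms of the chain rule. Hence $p>0$ in the interior of $\mathcal E_1$, and $p=0$ elsewhere.

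Put $w=-\Lambda'\sqrt{\det H}$ and

$$\Phi(x,u)=\pi^k\int_u^1 w(\tau)\,e^{ic(\tau)^Tx}\,\frac{\cos\sqrt{(\tau-u)\,x^TH(\tau)x}}{\sqrt{\tau-u}}\,d\tau .$$

This is continuous in $u\in[0,1]$. By (3.1) and Fubini's theorem,

$$\int e^{iy^Tx}A(y,u)\,dy=\frac1{k!}\int_u^1(u'-u)^k\,\Phi(x,u')\,du' .$$

Differentiating $k+1$ times shows that $p$ has Fourier transform $\Phi(x,0)$. After normalization, this is (3.2) for the family $\mathcal E_\tau$, with risk level proportional to $\int_\tau^1w(r)r^{-1/2}dr$. Theorem 3.1 applies.

*Even $n$.* Add a coordinate $y_0$ and set $\tilde\Psi=\Psi-e^{-K\tau}y_0^2$. On $\{\tilde\Psi=0\}$ we have $\Psi\ge0$ and $\partial_\tau\tilde\Psi=\partial_\tau\Psi+K\Psi$. This is positive when $K$ is large. Apply the odd case in $\mathbb R^{n+1}$ and take the marginal on $\mathbb R^n$. □

### 3.4 Distributions that are stable under truncation

A distinctive feature of the radial theorem is that the defining function is arbitrary. In particular, truncating the distribution changes the risk levels but not the ellipsoids. This feature singles out the class of Section 2.

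**Theorem 3.4.** *Let $\mu$ be SOC-exact, with a density that is positive on an open convex set $\Omega$ and zero elsewhere. The following are equivalent:*

(a) *For every $\delta\in(0,1/2)$, the conditional distribution $\mu(\cdot\mid E_\delta)$ is SOC-exact, and its uncertainty ellipsoids belong to the family of $\mu$.*

(b) *$\mu$ is a pencil distribution.* ◁

**Proof.** For (b)⇒(a), truncate $g$ and apply Theorem 2.1.

Assume (a). The hypothesis on the density makes $q_\epsilon(x)$ continuous and strictly decreasing in $\epsilon$ for $x\ne0$. The ellipsoids $E_\epsilon$ lie in $\Omega$, exhaust it, and shrink to a point as $\epsilon\uparrow1/2$. Put

$$C_\epsilon(x)=\{y:x^Ty>q_\epsilon(x)\}.$$

*Step 1: passage to a surface.* Suppose the ellipsoid of $\mu(\cdot\mid E_\delta)$ at level $p$ is $E_{e(p)}$. The conditional mass of $C_\epsilon(x)$ is then the length of $\{p<1/2:e(p)<\epsilon\}$, which does not depend on $x$. By subtraction, the same independence holds for $\mu$ conditioned on a shell $E_\delta\setminus E_{\delta'}$.

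Let $\nu$ be any weak limit point of these shell measures as $\delta'\downarrow\delta$. Choose coordinates in which $E_\delta$ is the unit ball, so that $\nu$ lives on the unit sphere. Along a subsequence, the shell masses of $C_\epsilon(x)$ converge pointwise to a nondecreasing function $\alpha(\epsilon)$.

The closure of $C_\epsilon(x)$ lies in $C_{\epsilon'}(x)$ whenever $\epsilon<\epsilon'$. The portmanteau theorem therefore gives

$$\nu(C_\epsilon(x))=\alpha(\epsilon)\qquad\text{for all }x\ne0 \tag{3.6}$$

at each continuity point $\epsilon$ of $\alpha$. For $\epsilon>\delta$ these open sets cover the sphere, so $\alpha(\epsilon)>0$.

*Step 2: the density of $\nu$.* Take continuity points $\epsilon_j\downarrow\delta$, and let $\eta_j\to0$ be the norm of the pair $(c_{\epsilon_j},I-S_{\epsilon_j})$. Along a subsequence, the pairs divided by $\eta_j$ converge to some $(c,S)\neq0$. Then, uniformly on the sphere,

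$$\frac{1-q_{\epsilon_j}(x)}{\eta_j}\to\Theta(x)=-c^Tx+\tfrac12x^TSx .$$

The polynomial $\Theta$ is nonnegative and not identically zero on the sphere.

At a unit vector with $\Theta(x)>0$, the spherical cap cut out by $C_{\epsilon_j}(x)$ is centered at $x$. Its area is asymptotic to a constant times $(\eta_j\Theta(x))^k$. By (3.6), the ratio of its $\nu$-mass to its area is $(1+o(1))L_j\Theta(x)^{-k}$, where $L_j$ does not depend on $x$.

By the differentiation theorem for Radon measures [11, Chapter 2], these ratios converge almost everywhere to the density of the absolutely continuous part of $\nu$. They tend to infinity almost everywhere with respect to the singular part. Hence $L_j\to L<\infty$, and on $\{\Theta>0\}$ the measure $\nu$ is absolutely continuous with density $L\Theta^{-k}$. Since $\alpha(\epsilon_j)>0$, we have $L>0$.

The zero set of $\Theta$ on the sphere has area zero. Near a zero $x_0$ we would have $\Theta(x)\le C\|x-x_0\|^2$, so $\Theta^{-k}$ would not be integrable. Therefore $\Theta>0$ on the whole sphere.

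*Step 3: the pencil.* Put $J(y)=1-\|y\|^2$. The ratio $\Theta/J$ tends to $+\infty$ at the sphere, so it attains its minimum $\kappa$ over the open ball at some point $o$. The polynomial $\Theta_0=\Theta-\kappa J$ is nonnegative on the ball, vanishes at $o$, and is positive on the sphere. It is thus a positive definite quadratic form in $y-o$.

Change coordinates so that $\Theta_0=\|y\|^2$. Then $E_\delta=\{1+2b^Ty-y^TB'y\ge0\}$ with $B'\succ0$. For large $\lambda_0$ we have $B=B'-I/\lambda_0\succeq0$, and $E_\delta=F_{\lambda_0}$. By Step 2, $\nu$ is the measure $\nu_{\lambda_0}$ of Remark 2.1.

The $\nu$-mass of a cap is continuous and strictly monotone in its threshold. The common mass of the caps cut off by the supporting hyperplanes of $F_\lambda$ takes every value in $(0,1/2)$ as $\lambda$ runs over $(0,\lambda_0)$. Also $\alpha(\epsilon)<1/2$ in (3.6), because $E_\epsilon$ has interior points. So each $E_\epsilon$ with $\epsilon>\delta$ equals some $F_\lambda$. This holds first at continuity points of $\alpha$, and then for all such $\epsilon$ by continuity.

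*Step 4: the density of $\mu$.* Two of the ellipsoids determine the pencil. They also determine $\Theta_0$ up to a factor, as the member that vanishes at their common limit point. These objects therefore depend neither on $\delta$ nor on the choice of $\nu$.

The whole family can now be written as $\{1+2b^Ty-y^T(B_0+rI)y\ge0\}$, $r>r_0$, with $B_0+rI\succ0$. Taking $B=B_0+r_0I$ and $\lambda=1/(r-r_0)$ puts it in the form $F_\lambda$.

The shell measures of Step 1 converge to $\nu_\lambda$. By Lebesgue differentiation in $\lambda$, the conditional law of $\mu$ on $\partial F_\lambda$ is $\nu_\lambda$ for almost every $\lambda$. The measure $\beta^{-(n+1)/2}dy$ has the same conditional laws. The density of $\mu$ with respect to it is therefore a function of $\lambda$, which is (2.1). □

## 4 Rigidity in High Dimension

In Theorem 3.3 the risk levels were ours to choose. We now fix two levels $\epsilon_2<\epsilon_1$ in $(0,1/2)$ and ask how far the shape can change between them.

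Choose affine coordinates in which $E_{\epsilon_1}$ is the unit ball centered at the origin. Let

$$a_1\ge a_2\ge\dots\ge a_n\ge1$$

be the semi-axes of $E_{\epsilon_2}$. For a radial distribution they are all equal.

**Theorem 4.1.** *Fix $\epsilon_1,\epsilon_2$, a tolerance $\eta>0$ and a function $K:(0,\epsilon_1)\to[1,\infty)$. There is an integer $m$, depending only on these data, with the following property. Consider any SOC-exact distribution in dimension $n\ge m$, normalized as above, such that $E_\epsilon\subseteq K(\epsilon)E_{\epsilon_1}$ for all $\epsilon<\epsilon_1$. Then*

$$a_m\le(1+\eta)\,a_{n-m+1}.\qquad\triangleleft$$

Restrict $x$ to the span of the intermediate axes, and require $x\perp c_{\epsilon_2}$. On this subspace, whose codimension is below $2m$, the ratio $q_{\epsilon_2}/q_{\epsilon_1}$ is constant up to a factor $1+\eta$.

**Proof.** Suppose there is a counterexample for every $m$. Set $K(\epsilon)=1$ for $\epsilon\ge\epsilon_1$. Let $\Pi_1$ and $\Pi_2$ project onto the $m$ longest and the $m$ shortest axes of $E_{\epsilon_2}$. Their ranges are orthogonal, since $a_m>a_{n-m+1}$.

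The functions $\mathrm{tr}(\Pi_1S_\epsilon)/m$ and $\mathrm{tr}(\Pi_2S_\epsilon)/m$ are nonincreasing in $\epsilon$ and bounded by $K(\epsilon)^2$. Along a subsequence they converge pointwise to functions $A_\epsilon$ and $B_\epsilon$, with

$$A_{\epsilon_1}=B_{\epsilon_1}=1,\qquad A_{\epsilon_2}\ge(1+\eta)^2B_{\epsilon_2}>0. \tag{4.1}$$

Fix $u,v\ge0$, and let $x$ be centered Gaussian with covariance $(u\Pi_1+v\Pi_2)/m$. For fixed $\epsilon$, both $c_\epsilon^Tx$ and $x^TS_\epsilon x$ have variance $O(1/m)$. Averaging (3.2) over $x$ and using bounded convergence gives

$$\mathbb E\exp\Big(-\frac{u\|\Pi_1d\|^2+v\|\Pi_2d\|^2}{2m}\Big)\ \longrightarrow\ 2\int_0^{1/2}\cos\sqrt{uA_\epsilon+vB_\epsilon}\,d\epsilon .$$

The limit is continuous at the origin. By the continuity theorem for Laplace transforms, it equals $\mathbb E\,e^{-(uX+vY)/2}$ for some nonnegative random pair $(X,Y)$.

Replace $(u,v)$ by $\xi^2(u,v)$, where $\xi$ is an independent standard Gaussian, and average over $\xi$. Since $\mathbb E\cos(r\xi)=e^{-r^2/2}$, we find that $\xi^2(X,Y)$ has the same law as $(A_U,B_U)$, with $U$ uniform on $(0,1/2)$.

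The support of the first pair is invariant under positive scalings. The support of the second is totally ordered componentwise, because $A$ and $B$ are monotone. Two nonproportional points of the quadrant can be scaled to be incomparable, so the common support is a single full ray.

It follows that the monotone function $A+B$ has no jumps. Hence $A$ and $B$ are continuous, and $(A_\epsilon,B_\epsilon)$ lies on this ray for every $\epsilon$. This contradicts (4.1). □

### 4.1 An explicit bound for symmetric distributions

**Theorem 4.2.** *Let $d$ be SOC-exact and symmetric about the origin. Let $0<\epsilon_3<\epsilon_2$, and suppose that $E_{\epsilon_3}\subseteq\rho E_{\epsilon_2}$. Then*

$$\prod_{j=1}^n\frac{a_1}{a_j}\ \le\ \frac{a_1\,\rho}{\epsilon_2-\epsilon_3}. \tag{4.2}$$

◁

The right side involves only the risk levels and the largest ratios of quantiles. Indeed $a_1=\max_{x\ne0}q_{\epsilon_2}(x)/q_{\epsilon_1}(x)$, and we may take $\rho=\max_{x\ne0}q_{\epsilon_3}(x)/q_{\epsilon_2}(x)$.

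**Proof.** Put $M(\epsilon)=\int_0^\epsilon du/V_u$ and $M_i=M(\epsilon_i)$, so that $d\epsilon=V_\epsilon\,dM$.

By (3.4), for almost every $\theta$ the function $N(\theta,\cdot)$ is continuous and unbounded, and $N(\theta,v)/v^k$ is nondecreasing. Continuity gives $N(\theta,\theta^TS_\epsilon^{-1}\theta)=M(\epsilon)$. Unboundedness gives $M(\epsilon)\to\infty$ as $\epsilon\uparrow1/2$. The radius of $E_\epsilon$ in direction $\theta$ is $(\theta^TS_\epsilon^{-1}\theta)^{-1/2}$, so monotonicity gives

$$E_u\subseteq\Big(\frac{M(\epsilon)}{M(u)}\Big)^{1/(n-1)}E_\epsilon\qquad\text{for }u<\epsilon. \tag{4.3}$$

We apply (4.3) in three ranges.

For $\epsilon>\epsilon_1$, it yields $V_\epsilon\ge(M_1/M(\epsilon))^{n/(n-1)}$. Hence

$$\frac12\ge\int_{\epsilon_1}^{1/2}d\epsilon\ge\int_{M_1}^\infty\Big(\frac{M_1}{M}\Big)^{n/(n-1)}dM=(n-1)M_1 .$$

Between $\epsilon_2$ and $\epsilon_1$, it yields $M_2\le M_1a_1^{-(n-1)}$.

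For $\epsilon_3<u<\epsilon_2$, it yields $V_u\le V_{\epsilon_2}\min(\tau,\rho)^n$, where $\tau=(M_2/M(u))^{1/(n-1)}$. Hence

$$\epsilon_2-\epsilon_3\le V_{\epsilon_2}\int_0^{M_2}\min(\tau,\rho)^n\,dM=V_{\epsilon_2}M_2\big[(n-1)(\rho-1)+\rho\big]\le n\rho\,V_{\epsilon_2}M_2 .$$

Since $n\le2(n-1)$, the three estimates give $\epsilon_2-\epsilon_3\le\rho\,V_{\epsilon_2}a_1^{-(n-1)}$. As $V_{\epsilon_2}=\prod_ja_j$, this is (4.2). □

**Remark 4.1.** The bound is asymptotically sharp on a logarithmic scale. In example (2.6), take the three risk levels corresponding to $\lambda=1/m$, $3$ and $4$. The left side of (4.2) is

$$2^m(1+1/m)^{-m/2}\ge2^me^{-1/2}.$$

On the right, $a_1=\sqrt{3m}$ and $\rho=\sqrt{4/3}$. The integral in (2.6) is of order $m^{-1/2}$ over $(0,\infty)$, and of order $2^{-m}/m$ over $(3,4)$. The right side is therefore of order $m2^m$. Both sides have logarithm $m\ln2+O(\ln m)$, uniformly in $n>m$. ★

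## 5 Applications

### 5.1 Portfolio optimization with skewed returns

Let $p$ be a vector of holdings, and let the returns $r$ follow (2.7). By Corollary 2.1, the shortfall constraint $\mathrm{Prob}\{r^Tp<w\}\le\epsilon$ is equivalent to

$$\sinh u_\epsilon\,\sqrt{p^T(\zeta\Sigma+\gamma\gamma^T)p}-(\hat d+\gamma\cosh u_\epsilon)^Tp+w\le0 .$$

This holds for every $\epsilon<1/2$, every skewness vector and any number of assets. The portfolio model of [4, Section 5.1] thus remains an SOC program of the same size under these skewed returns, with no approximation.

### 5.2 Correlations that rise in the tail

Quantiles of portfolios are sometimes used to infer a correlation that depends on the risk level, and this correlation has been reported to rise in extreme markets [5]. Theorem 4.2 limits such a model if its formula is to be exact for all portfolios and all levels.

Suppose the centered returns are symmetric and SOC-exact, with $S_\epsilon$ proportional to $(1-r_\epsilon)I+r_\epsilon\mathbf 1\mathbf 1^T$. If $r_{\epsilon_2}\ge r_{\epsilon_1}$, the axis $a_1$ lies along $\mathbf 1$ and the other axes are equal. Then (4.2) reads

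$$\frac{1+nr_{\epsilon_2}/(1-r_{\epsilon_2})}{1+nr_{\epsilon_1}/(1-r_{\epsilon_1})}\le\Big(\frac{a_1\rho}{\epsilon_2-\epsilon_3}\Big)^{2/(n-1)}.$$

For example, take $n=100$ and the levels $0.1$, $0.01$ and $0.005$, with $a_1\le4$ and $\rho\le2$. The right side is below $1.161$. A correlation of $0.3$ at level $0.1$ then forces a correlation below $1/3$ at level $0.01$.

## 6 Conclusions

Exact SOC formulations do not require radial data. Pencil distributions give an explicit larger class with an arbitrary defining function. Among densities positive exactly on an open convex set, they are the only SOC-exact ones that keep their ellipsoids under truncation. Beyond them, any smooth, strictly nested family growing from a point can be realized with suitable risk levels. When the levels and the growth of the quantiles are fixed, however, an appreciable change of shape is confined to a number of directions independent of the dimension.

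Two limitations should be noted. Theorem 3.1 is a test for a given family, not an explicit parametrization of all realizable families. Also, the explicit bound (4.2) is proved only under central symmetry. For skewed distributions, Theorem 4.1 gives no numerical value of $m$, and we do not know whether an inequality like (4.2) holds.
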